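\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\PT}{\mathsf P}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
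\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Id}{\mathrm I}
\newcommand{\tp}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Self-Normalized Inference without a Hessian:\\ The Zygmund Threshold for Stochastic Gradient Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions from averaged stochastic gradient paths are justified by linearizing the mean gradient, even when they avoid estimating the Hessian. We remove the linearization. For every strongly convex objective with a Lipschitz gradient, in Euclidean space or on a Riemannian manifold, the partial sums of the iterates have a Gaussian approximation. Its center and covariance come from a nonlinear diffusion at the scale of the path. This leads to a sharp threshold. Over classes indexed by the second symmetric difference of the gradient at the minimizer, regions with uniformly exact asymptotic coverage and root-$n$ diameter can be computed from one path if and only if the gradient is smooth there in the sense of Zygmund. Self-normalization attains the threshold with fixed-dimensional memory. Beyond it, every procedure that evaluates one gradient per observation fails, and in Euclidean space it fails even pointwise. We also explain a reported experiment in which self-normalized intervals cover while Wald intervals with the true sandwich covariance do not.
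\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient methods use one gradient per observation to estimate
\[
 x_\star\in\arg\min_{x\in\M}F(x),\qquad F(x)=\E\{\ell(x;Z)\},
\]
where $\M$ is $\R^d$ or a $d$-dimensional Riemannian manifold. Write $f(v)$ for the gradient of $F$ at $\Exp_{x_\star}(v)$, parallel transported to $x_\star$. The limit theory of the averaged iterate \cite{Ruppert,PJ,Trip} starts from
\begin{equation}\label{eq:linear}
 f(v)=Hv+O(\norm v^{1+\rho})
\end{equation}
and arrives at the sandwich covariance $H^{-1}\Sigma H^{-1}$, where $\Sigma$ is the gradient covariance at $x_\star$. Optimization guarantees usually ask only for strong convexity and a Lipschitz gradient. Such an objective need not have a Hessian at its minimizer. When it has one, $H$ may describe $F$ only at distances that the path never resolves.

Self-normalization \cite{KVB,Shao} cancels an unknown covariance without estimating it. Lee et al.\ \cite{Lee} applied it to Euclidean gradient paths, and Chang, Hu, and Liu \cite{CHL} extended it to manifolds. Both assume \eqref{eq:linear}. Yet the largest numerical gain in \cite{CHL} is one that \eqref{eq:linear} cannot explain. In their multi-frequency circular model, nominal 95\% self-normalized intervals cover 92--95\% of the time, while Wald intervals with the \emph{true} $H$ and $\Sigma$ cover 82--86\% of the time. The linear theory gives both the same limiting coverage. This suggests that the pivot does not rest on the Hessian. We ask what it does rest on, and whether another use of the path could need less.

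To our knowledge, earlier distributional limits for small gains assume that the mean field, suitably rescaled at the minimizer, converges. The limit is linear in \cite{Chen,FB,GJN}, and linear along an active manifold in \cite{DDJ}. It is homogeneous at the flat minima of \cite{ZMM}. The closest work is that of Zhang, Huo, Chen, and Xie \cite{ZHCX}, who assume directional derivatives and find a stationary bias of the order of the square root of the gain. With a fixed gain, averages are asymptotically normal about the stationary mean \cite{Yu}, which generally differs from $x_\star$. The lower bounds in \cite{BNS} concern rates of Gaussian approximation and variance estimation in smooth models.

We make no assumption of convergence under rescaling. Theorem~\ref{thm:fclt} is a Polyak--Ruppert theorem for the whole class of strongly convex objectives with Lipschitz gradient. At gain $\eta$, the path has an effective center and an effective covariance determined by $f$ at distance $\sqrt\eta$. Holding the gain constant after burn-in fixes that covariance, and self-normalization cancels it. The center is negligible, for suitable gains, when
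\begin{equation}\label{eq:zyg-intro}
 f(v)+f(-v)-2f(0)=o(\norm v).
\end{equation}
This is Zygmund's notion of smoothness at a point \cite{Zyg}. It holds if a Hessian exists, and also if $F$ is even about $x_\star$, however irregular its curvature. Theorem~\ref{thm:sn} gives uniformly exact coverage under any modulus in \eqref{eq:zyg-intro}. Theorem~\ref{thm:lower} is the converse. If $o(\norm v)$ is relaxed to $c\norm v$, for any $c>0$, then no single-path procedure has exact coverage and root-$n$ diameter.

Several tools come from elsewhere. The anchored statistic and the joint endpoint and $L^2$ topology are from \cite{CHL}. Time averages of discretized diffusions are analyzed by Poisson equations in \cite{LP,MST}. Bounds related to our Lemma~\ref{lem:poisson} appear in \cite{Gorham,KP}, and we follow the latter in freezing the drift along its flow. Perturbing the query point is randomized smoothing \cite{DBW,YNS}. Analyticity of Gaussian expectations is a classical source of impossibility results \cite{Lehmann,HP}; here it is applied to an adaptive design with an unknown mean field.

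Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory} states the results. Section~\ref{sec:sim} returns to the multi-frequency experiment, and Section~\ref{sec:disc} discusses scope. Technical lemmas and proofs are in the appendices.

\section{Methodology}\label{sec:method}

We write $\Exp_x$, $\Log_x$, and $\PT_{x\to y}$ for the exponential map, its local inverse, and parallel transport. Let $K_0$ and $K_1$ be the closed balls of radii $R$ and $2R$ about the initial point $x_0$. A \emph{model} consists of i.i.d.\ observations $Z_k$ and a measurable field $G$ with $\E G(x,Z)=\grad F(x)$ on $K_1$.

\subsection{Recursion and gains}
Let $\mathcal R$ be a retraction and let $r=r_n\in[0,R]$. Draw $U_{k+1}$ uniformly from the unit ball of $T_{x_k}\M$, using fresh randomness, and set
\begin{equation}\label{eq:rec}
\begin{gathered}
 y_k=\Exp_{x_k}(rU_{k+1}),\qquad g_{k+1}=\PT_{y_k\to x_k}G(y_k,Z_{k+1}),\\
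 x_{k+1}=\mathcal R_{x_k}(-\eta_{k+1}g_{k+1}).
\end{gathered}
\end{equation}
If the step is longer than a fixed $r_{\mathcal R}>0$, or its result lies outside $K_0$, restart with $x_{k+1}=x_0$. For $r=0$ this is ordinary Riemannian stochastic gradient descent with a safeguard. A positive $r$ is used only to dispense with continuity of the noise covariance.

The burn-in $b=b_n$ satisfies $b\to\infty$ and $b/n\to0$. Put $N=n-b$. We consider the \emph{polynomial gain} $\eta_k=\eta_0k^{-\beta}$, with $1/2<\beta<1$, and the \emph{flat gain}
\begin{equation}\label{eq:flat}
 \eta_k=\bar\eta\max(1,b/k),\qquad \bar\eta=\bar\eta_n,\qquad b\bar\eta\to\infty.
\end{equation}
The flat gain is constant on the retained path.

\subsection{Centered path and confidence region}
We use the statistic of \cite{CHL} unchanged. With anchor $a=x_b$, let $v_k=\Log_a(x_k)$, $\bar v=N^{-1}\sum_{k=b+1}^nv_k$, and $\widehat x_n=\Exp_a(\bar v)$. Define
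\[
 C_j=\sum_{k=b+1}^{b+j}(v_k-\bar v),\qquad
 \widehat V_n=N^{-2}\sum_{j=1}^NC_jC_j^\tp,\qquad
 T_n(x)=N(\bar v-\Log_ax)^\tp\widehat V_n^{-1}(\bar v-\Log_ax).
\]
For a standard Brownian motion $W$ in $\R^d$, put
\[
 Q_d=\int_0^1\{W(t)-tW(1)\}\{W(t)-tW(1)\}^\tp dt,\qquad \cT_d=W(1)^\tp Q_d^{-1}W(1).
\]
Fix $\alpha\in(0,1)$ and let $c_{d,1-\alpha}$ be the $(1-\alpha)$ quantile of $\cT_d$. The region is
\begin{equation}\label{eq:region}
 \cC_{n,1-\alpha}=\{x\in K_1:T_n(x)\le c_{d,1-\alpha}\}.
\end{equation}
It can be computed in one pass with $O(d^2)$ memory \cite{Lee,CHL}.

\section{Theoretical Results}\label{sec:theory}
\subsection{Assumptions}
Identify $T_{x_\star}\M$ isometrically with $\R^d$ and write $\Delta_k=\Log_{x_\star}(x_k)$. Fix constants $0<\mu\le L$, $0<\sigma_-\le\sigma_+$, and $\delta\in(0,1)$. Fix also nonnegative, nondecreasing, concave functions $\omega$ and $\kappa$ on $[0,\infty)$, with $\kappa(0+)=0$ and $\kappa(t)\ge t^\delta$. The model may change with $n$, while these quantities and the geometry do not.

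\begin{assumption}[Geometry]\label{a:geom}
$K_1$ is compact, geodesically convex, and contained in a strongly convex normal neighborhood. The retraction is $C^2$ on $\{(x,w):x\in K_0,\ \norm w\le r_{\mathcal R}\}$ and maps this set into $K_1$.
\end{assumption}

\begin{assumption}[Objective]\label{a:obj}
On $K_1$, $\grad F$ is Lipschitz and $\mu\Id\preceq\Hess F\preceq L\Id$ almost everywhere. Also $\grad F(x_\star)=0$ and $\dist(x_\star,x_0)\le R/2$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
For $x\in K_1$, the noise $\epsilon(x)=G(x,Z)-\grad F(x)$ and its covariance $\Sigma(x)$ satisfy
\[
 \sigma_-^2\Id\preceq\Sigma(x)\preceq\sigma_+^2\Id,\qquad
 \E\big[\norm{\epsilon(x)}^2\min\{1,t\norm{\epsilon(x)}\}^\delta\big]\le\kappa(t)\quad(t>0).
\]
\end{assumption}

\begin{assumption}[Covariance continuity]\label{a:cov}
$\norm{\PT_{x\to x_\star}\Sigma(x)\PT_{x_\star\to x}-\Sigma(x_\star)}\le\kappa\{\dist(x,x_\star)\}$ on $K_1$.
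\end{assumption}

\begin{assumption}[Symmetric difference]\label{a:zyg}
$\norm{f(v)+f(-v)}\le\norm v\,\omega(\norm v)$ for $\norm v\le R$.
\end{assumption}

The tail bound in Assumption~\ref{a:noise} holds for some $\kappa$ whenever $\norm{\epsilon(x)}^2$ is uniformly integrable. Bounded moments of order $2+\delta$ give $\kappa(t)=Ct^\delta$. Assumption~\ref{a:zyg} is automatic for $\omega\equiv2L$, and \eqref{eq:linear} gives $\omega(t)=Ct^\rho$. On the line, $f(v)=v(2+\sin\log|v|)$ satisfies Assumptions~\ref{a:obj} and \ref{a:zyg} with $\omega\equiv0$, although $f'(0)$ does not exist.

Put $w_k=\sqrt{\eta_k}+r$. The tuning conditions are
\begin{align}
 n^{-1/2}\sum_{k=b+1}^n\sqrt{\eta_k}\,\kappa(\sqrt{\eta_k})&\to0,\label{eq:T1}\\
 n^{-1/2}\sum_{k=b+1}^nw_k\{\omega(w_k)+w_k\}&\to0.\label{eq:T2}
\end{align}
We study two kinds of path. Both require Assumptions~\ref{a:geom}--\ref{a:noise} and \eqref{eq:T1}.
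\begin{itemize}
\item A \emph{plain path} has $r=0$, uses either gain, and satisfies Assumption~\ref{a:cov}.
\item A \emph{dithered path} has $r>0$, uses the flat gain, and satisfies Assumption~\ref{a:zyg}, \eqref{eq:T2}, and $\sqrt n\,\bar\eta/r\to0$. Its noise covariance need only be measurable.
\end{itemize}
If $\omega(t)=Ct^\rho$ and $\kappa(t)=Ct^\delta$, a plain path with $\bar\eta=n^{-\beta}$ meets both tuning conditions when $1/\{1+\min(\rho,\delta)\}<\beta<1$. More generally, suppose $\omega(0+)=0$. Let $A_n\to\infty$ so slowly that $A_n(\omega+\kappa)(2A_n/\sqrt n)\to0$. Then all tuning conditions hold for
\begin{equation}\label{eq:tuning}
 \bar\eta=A_n^{1/2}/n,\qquad b=\lceil nA_n^{-1/4}\rceil,\qquad r\in\{0,A_n/\sqrt n\}.
\end{equation}

Localization and stability need not be assumed. Let $E_n$ be the event that no restart occurs after time $b$.

\begin{proposition}[Stability]\label{prop:stab}
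For plain and dithered paths and all large $n$, $\E\norm{\Delta_k}^2\le C\eta_k$ for $1\le k\le n$. Moreover, $\max_{b\le k\le n}\norm{\Delta_k}\to0$ in probability and $\Pp(E_n)\to1$, uniformly over models.
\end{proposition}

\subsection{Partial sum limit}
We first extend $f$ to $\R^d$. Let $\Pi$ be the projection onto the ball of radius $\rho_0$, a small constant fixed in Lemma~\ref{lem:coord}. With $c_0=(\mu+L)/2$ and $U$ uniform on the unit ball, put
\[
 \tilde f(v)=f(\Pi v)+c_0(v-\Pi v),\qquad f_r(v)=\E\tilde f(v+rU).
\]
Let $S=\E\{\PT_{y\to x_\star}\Sigma(y)\PT_{x_\star\to y}\}$, where $y=\Exp_{x_\star}(rU)$. For a plain path, $f_r=f$ near zero and $S=\Sigma(x_\star)$. To a retained gain $\eta$ associate the diffusion
\begin{equation}\label{eq:sde}
 dX_t=-B_\eta(X_t)\,dt+S^{1/2}dW_t,\qquad B_\eta(u)=\eta^{-1/2}f_r(\sqrt\eta\,u).
\end{equation}
Write $\pi_\eta$ for its invariant law and $X^u$ for the solution started at $u$. Its mean, corrector, and long-run covariance are
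\[
 m(\eta)=\int u\,d\pi_\eta,\qquad
 \varphi_\eta(u)=\int_0^\infty\{\E X_t^u-m(\eta)\}\,dt,\qquad
 \Omega(\eta)=\int D\varphi_\eta\,S\,D\varphi_\eta^\tp\,d\pi_\eta.
\]
For $0\le t\le1$, define
\[
 \mathbb D_n(t)=\frac1{\sqrt N}\sum_{k=b+1}^{b+\lfloor Nt\rfloor}\{\Delta_k-\sqrt{\eta_k}\,m(\eta_k)\},\qquad
 \Lambda_n(t)=\frac1N\sum_{k=b+1}^{b+\lfloor Nt\rfloor}\Omega(\eta_k).
\]

\begin{theorem}[Averaging without a Hessian]\label{thm:fclt}
Consider plain or dithered paths along any sequence of models.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item For every retained gain, $\{\sigma_-/(2L)\}^2\Id\preceq\Omega(\eta)\preceq(2\sigma_+/\mu)^2\Id$. Every subsequence has a further subsequence on which $\Lambda_n$ converges uniformly to a continuous $\Lambda$. On any such subsequence,
\[
 \{\mathbb D_n(\cdot),\mathbb D_n(1)\}\rightsquigarrow\{\mathbb G(\cdot),\mathbb G(1)\}
 \quad\text{in }L^2([0,1];\R^d)\times\R^d,
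\]
where $\mathbb G$ is a centered Gaussian process with independent increments and covariance $\Lambda(t)$ at time $t$.
\item Under Assumption~\ref{a:zyg}, $\sqrt{\eta_k}\norm{m(\eta_k)}\le Cw_k\{\omega(w_k)+w_k\}$. Under \eqref{eq:T2}, the centering can therefore be omitted from $\mathbb D_n$.
\item For a plain path and a fixed model in which $H=Df(0)$ exists, $\Omega(\eta)\to H^{-1}\Sigma(x_\star)H^{-1}$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

For plain paths, part (a) needs no symmetry and applies to the usual polynomial gain. Two examples with $d=1$ and $S=1$ show how it departs from the classical limit. First, let $f$ have slope $a_+$ to the right of zero and $a_-\ne a_+$ to the left. The limiting invariant density is proportional to $\exp(-a_\pm u^2)$ on the two half-lines, so $m(\eta)\to\pi^{-1/2}(a_+^{-1/2}-a_-^{-1/2})$. This is the type of bias found in \cite{ZHCX}, and it exceeds the $n^{-1/2}$ scale.

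Second, let $f$ be odd, with slope one on $|v|\le c\sqrt{\eta_n}$ and slope two outside. By Lemma~\ref{lem:poisson}(b), $\Omega(\eta)$ passes from approximately $1/4$ to approximately $1$ as $c\sqrt{\eta_n/\eta}$ increases. With a polynomial gain and large $c$, $\Lambda$ is nonlinear, so $\mathbb G$ is not a Brownian motion. The flat gain removes this second effect for every model.

\subsection{Self-normalized inference}
Let $\cP(\omega)$ be the class of models satisfying Assumptions~\ref{a:obj}, \ref{a:noise}, and \ref{a:zyg}. Let $\cP_{\rm c}(\omega)$ be the subclass that also satisfies Assumption~\ref{a:cov}.

\begin{theorem}[Uniform self-normalized inference]\label{thm:sn}
Use the flat gain and suppose \eqref{eq:T2} holds. Take $\cP=\cP_{\rm c}(\omega)$ for plain paths and $\cP=\cP(\omega)$ for dithered paths. Along every sequence of models in $\cP$,
\[
 \Omega(\bar\eta)^{-1/2}\sqrt N\Log_{x_\star}(\widehat x_n)\rightsquigarrow\cN(0,\Id),\qquad T_n(x_\star)\rightsquigarrow\cT_d.
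\]
The region $\cC_n=\cC_{n,1-\alpha}$ satisfies
\begin{gather}
 \sup_{\cP}\big|\Pp(x_\star\in\cC_n)-(1-\alpha)\big|\to0,\label{eq:exact}\\
 \lim_{A\to\infty}\limsup_{n\to\infty}\,\sup_{\cP}\Pp(\sqrt n\diam\cC_n>A)=0.\label{eq:rootn}
\end{gather}
\end{theorem}

The effective covariance $\Omega(\bar\eta)$ is not required to converge. When a fixed model has a Hessian, Theorem~\ref{thm:fclt}(c) shows that the plain path retains the usual sandwich covariance, so the flat gain costs nothing at first order.

\subsection{Necessity of Zygmund smoothness}
A \emph{single-path procedure} chooses $n$ query points in $K_1$. Each may depend on earlier responses and an independent random seed. At each point the procedure receives $G$ evaluated on a fresh observation, and at the end it reports a set $\cC_n\subset K_1$. Membership is jointly measurable and the diameter is measurable. Memory and computation are unrestricted.

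Write $\Pp_F$ for the \emph{Gaussian model} with objective $F$ and standard normal noise in each tangent space. Put $F_z=\dist(\cdot,z)^2/2$. To exclude vacuous classes, suppose in this subsection that Assumption~\ref{a:geom} holds, that $\mu\Id\prec\Hess F_{x_0}\prec L\Id$ on $K_1$, and that standard normal noise satisfies Assumption~\ref{a:noise}.

\begin{theorem}[Impossibility beyond the threshold]\label{thm:lower}
Suppose $\omega(0+)>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item Let a single-path procedure satisfy \eqref{eq:exact} over the Gaussian models in $\cP(\omega)$ with $C^\infty$ objectives. Then, at $F=F_{x_0}$ and for every $A<\infty$,
\begin{equation}\label{eq:nopower}
 \int_{\norm u\le A}\Big|\Pp_F\{\Exp_{x_0}(u/\sqrt n)\in\cC_n\}-(1-\alpha)\Big|\,du\to0,
\end{equation}
and $\liminf_n\Pp_F(\sqrt n\diam\cC_n>A)\ge1-\alpha$.
\item If $\M=\R^d$, no single-path procedure has both $\Pp_F(x_\star\in\cC_n)\to1-\alpha$ and $\diam\cC_n=O_p(n^{-1/2})$ at every fixed Gaussian model in $\cP(\omega)$.
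\end{enumerate}
\end{theorem}

By \eqref{eq:nopower}, an exact region includes false values at distance $n^{-1/2}$ as often as it includes the true value. This happens even at the squared-distance objective with known noise. Theorems~\ref{thm:sn} and \ref{thm:lower}(a), with the tuning \eqref{eq:tuning}, give the characterization.

\begin{corollary}[The threshold]\label{cor:threshold}
A single-path procedure satisfying \eqref{eq:exact} and \eqref{eq:rootn} on $\cP(\omega)$ exists if and only if $\omega(0+)=0$. In that case \eqref{eq:region} is such a procedure. The same equivalence holds on $\cP_{\rm c}(\omega)$, where a plain path suffices.
\end{corollary}

The obstruction comes from using one gradient per observation. On $\R^d$, the Gaussian model has loss $F(x)+\ip Zx$. If the whole empirical loss $F_n$ is available, the set $\{x:n\norm{\nabla F_n(x)}^2\le\chi^2_{d,1-\alpha}\}$ has coverage exactly $1-\alpha$ and diameter $O(n^{-1/2})$ for every strongly convex differentiable $F$.

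\subsection{Geometric models}
\paragraph{Conditional-median sensing.}
Let $Y=p(x_\star,A)+e$, where the predictor has uniformly bounded derivatives in $x$ through order three and $\E(\grad p\,\grad p^\tp)$ is positive definite at $x_\star$. Given $A$, let $e$ be symmetric, with a density that is uniformly bounded above and uniformly bounded below near zero. For half absolute loss,
\[
 \grad F(x)=\E\big[\Psi_A\{p(x,A)-p(x_\star,A)\}\grad p(x,A)\big],\qquad \Psi_A(t)=\Pp(e\le t\mid A)-\tfrac12.
\]
The function $\Psi_A$ is odd and Lipschitz, with slope bounded below near zero. Thus $f$ is an odd field plus $O(\norm v^2)$. The score is $\pm\frac12\grad p$, so its covariance is Lipschitz. For small $R$, all assumptions hold with $\omega(t)=Ct$ and $\kappa(t)=Ct^\delta$. A plain path with $\bar\eta=n^{-\beta}$, $1/2<\beta<1$, is therefore uniformly exact without any continuity of the residual density.

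\paragraph{Intrinsic means on the circle.}
Let $p(t)$ be the data density at signed distance $t$ from the antipode of the mean. Then $f(v)=v-2\pi\int_0^vp(t)\,dt$. If $p\le(1-\mu)/(2\pi)$ near zero, Assumptions~\ref{a:obj}--\ref{a:cov} hold for small $R$ and suitable constants. Assumption~\ref{a:zyg} says that the two arcs of length $t$ adjoining the antipode have masses within $t\omega(t)/(2\pi)$ of each other. Neither one-sided limit of the density needs to exist.

\section{The Multi-Frequency Simulations}\label{sec:sim}
In the circular model of \cite{CHL}, one observes a positive integer $M$ and $\Phi=M\theta_\star+e$ modulo $2\pi$, where $\theta_\star=0.35$. Given $M$, the error has density $\{1+(1.2/M)\cos e+0.4\cos2e\}/(2\pi)$. The score is $G=\sin(M\theta-\Phi)$. The frequency equals one with probability $0.7$ and otherwise equals a variable $M'$. At $\theta=\theta_\star+v$, integration gives
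\begin{equation}\label{eq:circle}
\begin{aligned}
 f(v)&=0.42\sin v+0.18\,\E\{\sin(M'v)/M'\},\\
 \E G^2&=0.5-0.07\cos2v-0.03\,\E\cos(2M'v).
\end{aligned}
\end{equation}
Hence $H=0.6$ and $\Sigma=0.4$ for every law of $M'$. The field is odd, the variance is at least $0.04$, and $0.04\le f'\le0.6$ on $|v|\le1$. With $R=0.4$ and an initial point within $0.2$ of $\theta_\star$, Theorem~\ref{thm:sn} shows that the dithered region is exact uniformly over \emph{all} laws of $M'$.

The reported simulations use no dithering. They project onto $[-0.4,1]$, with $\eta_k=0.8k^{-0.6}$ and $b=\lceil n^{1/3}\rceil$. Their frequency is $M'=\min\{\bar\ell,\lfloor\ell Y\rfloor\}$, where $\Pp(Y>y)=y^{-3/2}$ for $y\ge1$, $\ell=20$, and $\bar\ell\in\{100,200\}$. The next result treats that same recursion in a high-frequency limit.

\begin{proposition}[Failure of the true sandwich]\label{prop:circle}
Suppose $\ell/\sqrt n\to\infty$ and $\bar\ell/\ell\to\infty$. Then
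\[
 \sqrt N(\widehat\theta_n-\theta_\star)\rightsquigarrow\cN(0,\,0.43/0.42^2),\qquad T_n(\theta_\star)\rightsquigarrow\cT_1.
\]
At nominal level $0.95$, self-normalized coverage tends to $0.95$. The Wald interval with the true variance $0.4/0.6^2$ has limiting coverage $0.814$, to three decimals. The same coverage limits hold for the functional $\sin\theta_\star$.
\end{proposition}

Table~1 of \cite{CHL} reports population Wald coverages of $0.818$ and $0.834$ at $n=4000$, and $0.858$ and $0.856$ at $n=12000$. Those frequencies are finite, so the proposition describes a limiting form of the effect. High frequencies contribute $0.18$ to the Hessian, but that curvature is confined to distances shorter than the fluctuations of the path. The sandwich counts it and the path does not.

\section{Discussion}\label{sec:disc}
A Hessian expansion does two jobs in the classical theory: it stabilizes the covariance and it centers the path. With a flat gain, self-normalization makes the first unnecessary. The second needs only Zygmund smoothness, and no single-path procedure can dispense with it.

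The equivalence concerns the classes $\cP(\omega)$ and exact coverage. It does not rule out conservative regions, or exact regions in special asymmetric families. The tuning uses upper bounds on $\omega$ and $\kappa$, and we do not address adaptation to them. We assume a Lipschitz gradient, independent observations, and nondegenerate noise. When \eqref{eq:linear} holds, \cite{CHL} allows more general martingale noise and does not need \eqref{eq:T1}.

\section*{AI use statement}
This manuscript, including its proofs, was produced by an AI system. No new simulations were run.

\appendix
\numberwithin{equation}{section}
\section{Technical Lemmas}

Constants $c,C>0$ do not depend on $n$ or on the model, and $n$ is large. Let $\F_k$ be the history through step $k$. Put
\[
 \Gamma_{k+1}=\PT_{x_k\to x_\star}g_{k+1},\qquad \xi_{k+1}=\Gamma_{k+1}-\E(\Gamma_{k+1}\mid\F_k).
\]
Both gains satisfy $1\le\eta_k/\eta_{k+1}\le1+1/k$ and $n\eta_n\to\infty$. Under \eqref{eq:T1} they also satisfy
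\begin{equation}\label{eq:gainfacts}
 \eta_b+\sum_{k=b+1}^n\eta_k^2\to0,\qquad \sum_{k=b+1}^n\eta_k=o(\sqrt n).
\end{equation}
For dithered paths, $r\to0$ and $\sqrt{\bar\eta}/r\to0$. Symmetry of $U$ and \eqref{eq:T2} give
\begin{equation}\label{eq:fr0}
 \norm{f_r(0)}+r^2\le r\omega(r)+r^2=o(n^{-1/2}).
\end{equation}
Thus $\norm{B_\eta(0)}\le1$ for both kinds of path.

\subsection{Local coordinate expansions}
\begin{lemma}[Coefficients]\label{lem:coord}
For a sufficiently small $\rho_0$, the fields $\tilde f$, $f_r$, and $B_\eta$ are $2L$-Lipschitz and $(\mu/2)$-strongly monotone. Writing $\Gamma=\Gamma_{k+1}$ and $\Delta=\Delta_k$,
\begin{gather}
 \E(\norm\Gamma^2\mid\F_k)\le C,\qquad
 \E\{\norm\Gamma^2\min(1,t\norm\Gamma)^\delta\mid\F_k\}\le C\kappa(t),\label{eq:tail}\\
 \norm{\E(\Gamma\mid\F_k)-f_r(\Delta)}\le C(\norm\Delta^2+r^2),\label{eq:mean}\\
 \norm{\E(\Gamma\Gamma^\tp\mid\F_k)-S}\le
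 \begin{cases}C\kappa(\norm\Delta)&\text{for plain paths},\\ C(\norm\Delta/r+r)&\text{for dithered paths}.\end{cases}\label{eq:second}
\end{gather}
At a step without a restart,
\begin{equation}\label{eq:step}
 \Delta_{k+1}=\Delta-\eta_{k+1}\Gamma+O(\eta_{k+1}\norm\Delta^2\norm\Gamma+\eta_{k+1}^2\norm\Gamma^2).
\end{equation}
\end{lemma}

\begin{proof}
Almost everywhere, $Df(v)$ equals the transported Hessian plus $O(\norm v)$. Choose $\rho_0\le R$ so that $\norm{Df-c_0\Id}\le L/2$ on the ball of radius $\rho_0$. Then $\tilde f(v)-c_0v=f(\Pi v)-c_0\Pi v$ is $(L/2)$-Lipschitz on $\R^d$. This proves the claim for $\tilde f$. Averaging and rescaling preserve it.

Since $\grad F$ is bounded and $\kappa(t)\ge t^\delta$, Assumption~\ref{a:noise} gives \eqref{eq:tail}. For $x=x_k$ and $y=\Exp_x(w)$ with $\norm w\le r$, smoothness of the geometry gives
\[
 \Log_{x_\star}y=\Delta+\PT_{x\to x_\star}w+O(\norm\Delta^2+r^2),\qquad
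 \PT_{x\to x_\star}\PT_{y\to x}=\PT_{y\to x_\star}+O(r).
\]
Also $\norm{\grad F(y)}\le L(\norm\Delta+r)$ and $f(v)=\tilde f(v)+O(\norm v^2)$ throughout the chart. These facts imply \eqref{eq:mean}.

For plain paths, \eqref{eq:second} follows from Assumption~\ref{a:cov} and $\norm\Delta^2\le C\kappa(\norm\Delta)$. For dithered paths, the query has density $c_dr^{-d}\{1+O(r^2)\}$ on the geodesic ball of radius $r$ about $x$. If $\norm\Delta<r$, this ball contains the ball of radius $r-\norm\Delta$ about $x_\star$. The query laws at $x$ and $x_\star$ thus differ by at most $C(\norm\Delta/r+r^2)$ in total variation. Boundedness of $\Sigma$ and the transport estimate give \eqref{eq:second}.

Finally, expand the retraction to second order and use the Jacobi field estimate $D\Log_{x_\star}|_x=\PT_{x\to x_\star}+O(\norm\Delta^2)$ \cite[Lemma~C.1]{CHL}. This gives \eqref{eq:step}.
\end{proof}

\subsection{The Poisson equation}
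Let $B$ be $2L$-Lipschitz and $(\mu/2)$-strongly monotone, with $\norm{B(0)}\le1$, and let $\sigma_-^2\Id\preceq S\preceq\sigma_+^2\Id$. Consider $dX=-B(X)dt+S^{1/2}dW$, with generator
$\cL\varphi=-\ip B{\nabla\varphi}+\frac12\operatorname{tr}(SD^2\varphi)$.
Solutions driven by the same noise contract at rate $\mu/2$, and It\^o's formula gives $\E\norm{X_t^u}^2\le C+e^{-ct}\norm u^2$. Hence there is a unique invariant law $\pi$, and $\pi(\norm u^2)\le C$. For a $1$-Lipschitz $h:\R^d\to\R$, put
\[
 \varphi(u)=\int_0^\infty\{\E h(X_t^u)-\pi(h)\}\,dt.
\]

\begin{lemma}[Corrector bounds for a Lipschitz drift]\label{lem:poisson}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item $\varphi$ is $C^2$ and $\cL\varphi=\pi(h)-h$. Moreover, $|\varphi(0)|\le C$, $\norm{\nabla\varphi}\le2/\mu$, $\norm{D^2\varphi}\le C$, and
\[
 \norm{D^2\varphi(u+y)-D^2\varphi(u)}\le C\min(1,\norm y)^\delta.
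\]
\item Let $B'$ be another such drift, with $\norm{B(u)-B'(u)}\le\eps(1+\norm u^2)$ and $\eps\le1/2$. Put $\eps'=\eps\log(1/\eps)$. The corresponding objects satisfy $|\pi(h)-\pi'(h)|\le C\eps$ and
\[
 |\varphi(u)-\varphi'(u)|\le C\eps'(1+\norm u^2),\qquad
 \norm{\nabla\varphi(u)-\nabla\varphi'(u)}\le C\sqrt{\eps'}(1+\norm u^2).
\]
\item If $h(u)=\ip eu$ with $\norm e=1$, then
\[
 \pi(\norm{\nabla\varphi})\ge\frac1{2L},\qquad |\pi(h)|\le\frac1\mu\int\norm{B(u)+B(-u)}\,d\pi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Contraction gives the bounds on $\varphi(0)$ and on the Lipschitz constant of $\varphi$. For (b), drive the two diffusions by the same noise from the same point. Then
\[
 d\norm{X-X'}\le\{-(\mu/2)\norm{X-X'}+\eps(1+\norm{X'}^2)\}\,dt,
\]
so $\E\norm{X_t-X_t'}\le C\eps(1+\norm u^2)$. Letting $t\to\infty$ at $u=0$ bounds $\pi(h)-\pi'(h)$. The integrands defining $\varphi$ and $\varphi'$ differ by at most $C(1+\norm u^2)\min(\eps,e^{-\mu t/2})$. This bounds $\varphi-\varphi'$.

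For (a), first suppose that $B$ and $h$ are smooth, with bounded derivatives of all positive orders. The first two derivatives of the flow decay exponentially. Thus $\varphi$ is $C^2$ with bounded second derivative, and the backward equation gives $\cL\varphi=\pi(h)-h$. We need bounds that do not use the extra smoothness.

Fix $u$ and let $z_t'=-B(z_t)$ with $z_0=u$. Let $\gamma_t$ be the $\cN(0,tS)$ density. It\^o's formula for $\varphi(z_t+y+S^{1/2}W_t)$ gives
\begin{equation}\label{eq:duhamel}
 \varphi(u+y)=\{\gamma_1*\varphi(z_1+\cdot)\}(y)+\int_0^1(\gamma_t*p_t)(y)\,dt,
\end{equation}
where
\[
 p_t(y)=h(z_t+y)-\pi(h)-\ip{B(z_t+y)-B(z_t)}{\nabla\varphi(z_t+y)}.
\]
The first term of \eqref{eq:duhamel} has second and third derivatives bounded by $C$, because $\varphi$ is Lipschitz. Also $|p_t(y)-p_t(0)|\le C\norm y$. Since $\int D^2\gamma_t=0$ and $\int\norm y\norm{D^2\gamma_t(y)}\,dy\le Ct^{-1/2}$, differentiation at $y=0$ yields $\norm{D^2\varphi(u)}\le C$.

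This holds at every $u$, so $\norm{\nabla p_t(y)}\le C(1+\norm y)$. For $\norm y\le1$, the second and third derivatives of $\gamma_t*p_t$ are therefore bounded by $Ct^{-1/2}$ and $Ct^{-1}$. Hence
\[
 \norm{D^2\varphi(u+y)-D^2\varphi(u)}\le C\norm y+C\int_0^1\min(t^{-1/2},\norm y/t)\,dt\le C\norm y^\delta.
\]
For general $B$ and $h$, mollify both. The coupling argument gives pointwise convergence of the correctors, and the Arzel\`a--Ascoli theorem gives local $C^2$ convergence. This proves (a). A difference quotient of step $\sqrt{\eps'}$, with the bound on second derivatives, completes (b).

For (c), use $\pi(\cL\psi)=0$ for $C^2$ functions with bounded first and second derivatives. The choice $\psi=\varphi(\cdot+te)$ gives
\[
 t=\int\ip{B(u+te)-B(u)}{\nabla\varphi(u+te)}\,d\pi\le2Lt\int\norm{\nabla\varphi(u+te)}\,d\pi.
\]
Divide by $t$ and let $t\downarrow0$. Next, the odd part $B^\circ(u)=\{B(u)-B(-u)\}/2$ satisfies the same hypotheses as $B$, and its invariant law is symmetric. Let $\varphi^\circ$ be its corrector for $h$. Then $\cL\varphi^\circ=-h-\ip{B-B^\circ}{\nabla\varphi^\circ}$. Integrating against $\pi$ proves the last bound.
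\end{proof}

\subsection{Averaging remainder}
For $b\le k<n$, put $s_k=\sqrt{\eta_{k+1}}$, $u_k=\Delta_k/s_k$, and $\pi_k=\pi_{\eta_{k+1}}$. Proposition~\ref{prop:stab} gives $\E\norm{u_k}^2\le C$.

\begin{lemma}[Martingale decomposition]\label{lem:decomp}
Let $h$ be deterministic and $1$-Lipschitz, and let $\varphi_k$ be its corrector for the drift $B_{\eta_{k+1}}$. On $E_n$, for $b<j\le n$,
\[
 \sum_{k=b}^{j-1}s_k\{h(u_k)-\pi_k(h)\}=-\sum_{k=b}^{j-1}\ip{\nabla\varphi_k(u_k)}{\xi_{k+1}}+R_j'+R_j'',
\]
where $\max_j\E|R_j'|^2=o(n)$ and $\E(\mathbf 1_{E_n}\max_j|R_j''|)=o(\sqrt n)$, uniformly in $h$.
\end{lemma}

\begin{proof}
Put $\Psi_k(v)=\varphi_k(v/s_k)/s_k$. Abbreviate $s=s_k$ and $\Gamma=\Gamma_{k+1}$. On $E_n$, \eqref{eq:step} and Lemma~\ref{lem:poisson}(a) give
\begin{align*}
 \Psi_k(\Delta_{k+1})-\Psi_k(\Delta_k)
 ={}&-\ip{\nabla\varphi_k(u_k)}\Gamma+\tfrac s2\,\Gamma^\tp D^2\varphi_k(u_k)\Gamma\\
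 &+O\{s\norm\Gamma^2\min(1,s\norm\Gamma)^\delta+\norm{\Delta_k}^2\norm\Gamma+s^2\norm\Gamma^2\}.
\end{align*}
Multiply the quadratic term by $\mathbf 1\{s\norm\Gamma\le1\}$ and subtract its conditional mean. Call the resulting martingale difference $\zeta_{k+1}$. By \eqref{eq:tail}, $\E\zeta_{k+1}^2\le C\kappa(s)$, and the part removed by truncation has mean absolute value at most $Cs\kappa(s)$.

Now replace the conditional moments using \eqref{eq:mean} and \eqref{eq:second}. Since $f_r(\Delta_k)=sB_{\eta_{k+1}}(u_k)$, the leading predictable terms add up to $s\cL\varphi_k(u_k)$, with $\cL$ the generator at gain $\eta_{k+1}$. The Poisson equation gives
\begin{equation}\label{eq:onestep}
 s\{h(u_k)-\pi_k(h)\}=\Psi_k(\Delta_k)-\Psi_k(\Delta_{k+1})-\ip{\nabla\varphi_k(u_k)}{\xi_{k+1}}+\zeta_{k+1}+e_{k+1}.
\end{equation}
Concavity and Proposition~\ref{prop:stab} give $\E\kappa(\norm{\Delta_k})\le C\kappa(s)$. Therefore
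\[
 \E(\mathbf 1_{E_n}|e_{k+1}|)\le C\{s\kappa(s)+s^2+r^2+s^2/r\},
\]
where the last term is absent for plain paths. These bounds sum to $o(\sqrt n)$ by \eqref{eq:T1}, \eqref{eq:gainfacts}, \eqref{eq:fr0}, and $\sqrt n\,\bar\eta/r\to0$. Doob's inequality makes the largest partial sum of the $\zeta_{k+1}$ of order $o(\sqrt n)$ in $L^2$.

The terms involving $\Psi_k$ in \eqref{eq:onestep} sum to
\[
 \Psi_b(\Delta_b)-\Psi_{j-1}(\Delta_j)+\sum_{k=b+1}^{j-1}(\Psi_k-\Psi_{k-1})(\Delta_k).
\]
Let $R_j'$ be the two boundary terms. Then $\E|R_j'|^2\le C/\eta_n=o(n)$. The last sum vanishes for the flat gain. For the polynomial gain, $r=0$, $\tilde f(0)=0$, and the Lipschitz bound gives
\begin{equation}\label{eq:scale}
 \norm{B_\eta(u)-B_{\eta'}(u)}\le4L\,|1-\sqrt{\eta'/\eta}|\,\norm u.
\end{equation}
Lemma~\ref{lem:poisson} then yields $\E|(\Psi_k-\Psi_{k-1})(\Delta_k)|\le C(\log k)/(ks_k)$. The total is $O(n^{\beta/2}\log n)=o(\sqrt n)$.
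\end{proof}

\subsection{Continuation of coverage probabilities}
Let $F$ and $F'$ have Lipschitz gradients, and let $z\in K_0$ be a critical point of $F'$. Suppose that $\norm{\grad(F-F')}\le a/\sqrt n$ and $\norm{\Hess(F-F')}\le a$ almost everywhere on $K_1$, for a constant $a$. Fix a smooth $\psi:\R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. For $0<\theta\le1$, define
\begin{equation}\label{eq:family}
 J=\{F-F'-(F-F')(z)\}\big[1-\psi\{n\dist(\cdot,z)^2/\theta^2\}\big],\qquad F^t=F'+tJ.
\end{equation}
The product rule gives
\begin{equation}\label{eq:J}
 \norm{\grad J}\le Ca/\sqrt n,\qquad \norm{\Hess J}\le Ca/\theta.
\end{equation}
Every $F^t$ has critical point $z$. The gradients of $F^1$ and $F$ agree outside the ball $\mathcal B_z$ of radius $\theta/\sqrt n$ about $z$. For a given procedure, let $\nu_F$ be the average of the laws of its $n$ query points under $\Pp_F$.

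\begin{lemma}[Continuation]\label{lem:cont}
For $\tau,\eps>0$ there is $C'$, depending only on $a,\tau,\eps,\alpha$ and the geometry, such that every single-path procedure satisfies
\[
 |\Pp_F(z\in\cC_n)-(1-\alpha)|\le\eps+C'\int_0^\tau|\Pp_{F^t}(z\in\cC_n)-(1-\alpha)|\,dt+Ca\,\nu_F(\mathcal B_z)^{1/2}.
\]
\end{lemma}

\begin{proof}
Under $\Pp_{F'}$, let $\epsilon_k$ be the noise and $j_k$ the gradient of $J$ at the $k$th query. The likelihood ratio of $\Pp_{F^t}$ is
\[
 \mathcal E_t=\exp\Big\{t\sum_k\ip{j_k}{\epsilon_k}-\frac{t^2}2\sum_k\norm{j_k}^2\Big\},\qquad \sum_k\norm{j_k}^2\le Ca^2.
\]
For complex $t$, $|\mathcal E_t|\le\mathcal E_{\operatorname{Re}t}\exp(Ca^2|t|^2)$. Thus $p(t)=\E_{F'}[\mathcal E_t\mathbf 1\{z\in\cC_n\}]$ is entire, and $|p(t)|\le\exp(Ca^2|t|^2)$.

By Montel's theorem, the entire functions obeying this bound form a compact set. On its closed subset where $|p(1)-(1-\alpha)|\ge\eps$, the continuous functional $\int_0^\tau|p(t)-(1-\alpha)|\,dt$ is positive by the identity theorem. It is therefore at least some $1/C'$. This proves the stated bound with $F^1$ in place of $F$ and without the last term.

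By the chain rule for relative entropy, $\mathrm{KL}(\Pp_F,\Pp_{F^1})\le Ca^2\nu_F(\mathcal B_z)$. Pinsker's inequality completes the proof. The argument does not require $F^1$ to be convex.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:stab}}
Write $\eta=\eta_{k+1}$. Every step satisfies
\[
 \norm{\Delta_{k+1}}^2\le\norm{\Delta_k}^2-2\eta\ip{\Delta_k}{\Gamma_{k+1}}+C\eta^2\norm{\Gamma_{k+1}}^2.
\]
For a proposal in the retraction tube, this is Taylor's theorem for squared distance. A proposal outside $K_0$ is at least $R/2$ from $x_\star$, so replacing it by $x_0$ cannot increase the distance. For steps longer than $r_{\mathcal R}$, the inequality holds once $C$ is large.

For plain paths, $\ip{\Delta_k}{\E(\Gamma_{k+1}\mid\F_k)}\ge\mu\norm{\Delta_k}^2$. Dithering changes the conditional mean by at most $Lr$, so the bound persists with $\mu/2$ when $\norm{\Delta_k}\ge2Lr/\mu$. For smaller $\Delta_k$, use \eqref{eq:mean}, strong monotonicity of $f_r$, and \eqref{eq:fr0}. They give the lower bound $(\mu/2)\norm{\Delta_k}^2-\norm{\Delta_k}/\sqrt n$. Since $1/n\le\eta$, in all cases
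\begin{equation}\label{eq:drift}
 \E(\norm{\Delta_{k+1}}^2\mid\F_k)\le(1-c\eta)\norm{\Delta_k}^2+C\eta^2.
\end{equation}

We prove $\E\norm{\Delta_k}^2\le C_1\eta_k$ by induction. The iterates are bounded, so the claim is immediate at indices where the gain exceeds a fixed constant. At all other indices we may assume $c\eta\le1$ and $1/k\le c\eta/2$. This uses $\beta<1$ for the polynomial gain and $k\eta_k\ge b\bar\eta\to\infty$ for the flat gain. For $C_1\ge2C/c$,
\[
 \E\norm{\Delta_{k+1}}^2\le C_1\eta(1+c\eta/2)(1-c\eta)+C\eta^2\le C_1\eta.
\]

By \eqref{eq:drift}, $\norm{\Delta_k}^2+C\sum_{j=k+1}^n\eta_j^2$ is a nonnegative supermartingale. Its mean at time $b$ tends to zero by \eqref{eq:gainfacts}, and the maximal inequality gives localization. A restart requires $\norm{\Delta_k}\ge R/4$ or $\eta_{k+1}\norm{\Gamma_{k+1}}\ge c$. The latter occurs after time $b$ with probability at most $C\sum_{k=b+1}^n\eta_k^2$. Hence $\Pp(E_n)\to1$.\qed

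\subsection{Proof of Theorem~\ref{thm:fclt}}
The bounds on $\Omega$ follow from Lemma~\ref{lem:poisson}(a) and (c). They make the linear interpolations of $\Lambda_n$ uniformly Lipschitz, which gives the subsequence claim.

Apply Lemma~\ref{lem:decomp} to the coordinate functions. Shifting the summation index changes the sum of iterates by a bounded quantity. Thus $\mathbb D_n$ differs from
\[
 \mathbb M_n(t)=-N^{-1/2}\sum_{k=b}^{b+\lfloor Nt\rfloor-1}D\varphi_{\eta_{k+1}}(u_k)\,\xi_{k+1}
\]
by $o_p(1)$, both in $L^2$ and at $t=1$. The matrices in this martingale are bounded, so \eqref{eq:tail} gives the conditional Lindeberg condition. Put $q_k=D\varphi_{\eta_{k+1}}SD\varphi_{\eta_{k+1}}^\tp$. By \eqref{eq:mean} and \eqref{eq:second}, the conditional covariance of the $k$th summand is $q_k(u_k)$, up to an error that vanishes in $L^1$ uniformly in $k$. Since $\pi_k(q_k)=\Omega(\eta_{k+1})$, it remains to prove, for fixed $t$, that
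\begin{equation}\label{eq:lln}
 \sum_{k=b}^{b+\lfloor Nt\rfloor-1}\{q_k(u_k)-\pi_k(q_k)\}=o_p(n).
\end{equation}

The functions $q_k$ are uniformly bounded and Lipschitz by Lemma~\ref{lem:poisson}(a). Fix a small $\eps>0$. Indices $k\le\eps n$ contribute $O(\eps n)$. Divide the others into a number of blocks that does not grow with $n$, so that the gain varies by a factor at most $1+\eps$ on each. On a block starting at $i$, replace $q_k$ by $q_i$ in both terms of \eqref{eq:lln}. For the flat gain this changes nothing. For the polynomial gain, \eqref{eq:scale} and Lemma~\ref{lem:poisson}(b) bound the $L^1$ cost by $C\{\eps\log(1/\eps)\}^{1/2}$ per term.

Now apply Lemma~\ref{lem:decomp} to the entries of $q_i$. It shows that $\sum s_k\{q_i(u_k)-\pi_k(q_i)\}=O_p(\sqrt n)$ over the block. Division by $s_i$ makes this $o_p(n)$, because $n\eta_n\to\infty$. Replacing $s_k/s_i$ by one costs $O(\eps)$ per term. Letting $n\to\infty$ and then $\eps\to0$ proves \eqref{eq:lln}.

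The predictable covariance of $\mathbb M_n$ therefore converges in probability to the continuous deterministic function $\Lambda$. Together with the Lindeberg condition, this implies $\mathbb M_n\rightsquigarrow\mathbb G$ in the Skorokhod topology \cite[Theorem~VIII.3.33]{JS}. The limit is continuous, so (a) follows.

For (b), Assumption~\ref{a:zyg} gives $\norm{\tilde f(v)+\tilde f(-v)}\le C\norm v\{\omega(\norm v)+\norm v\}$ for $\norm v\le\rho_0$. For larger $v$ the same bound follows from the Lipschitz property. By symmetry of $U$ and concavity of $\omega$,
\[
 \sqrt{\eta_k}\,\norm{B_{\eta_k}(u)+B_{\eta_k}(-u)}\le C(1+\norm u)^2w_k\{\omega(w_k)+w_k\}.
\]
Integrate and apply Lemma~\ref{lem:poisson}(c).

For (c), $B_\eta(u)\to Hu$ locally uniformly, with a common linear growth bound. Hence $\norm{B_\eta(u)-Hu}\le o(1)(1+\norm u^2)$. The corrector for the linear drift is $H^{-1}u$. Lemma~\ref{lem:poisson}(b) gives $\int\norm{D\varphi_\eta-H^{-1}}\,d\pi_\eta\to0$, and $D\varphi_\eta$ is bounded.\qed

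\subsection{Proof of Theorem~\ref{thm:sn}}
Take any sequence of models and pass to a subsequence on which $\Omega(\bar\eta)\to\Omega\succ0$. Theorem~\ref{thm:fclt}(a) and (b) show that the uncentered partial sums of $\Delta_k$, divided by $\sqrt N$, converge to $\Omega^{1/2}W$ in $L^2$ and jointly at the endpoint. Taylor's theorem gives, uniformly over anchors,
\[
 \PT_{a\to x_\star}(\Log_ax_k-\Log_ax_\star)=I_a\Delta_k+O(\norm{\Delta_k}^2),\qquad I_a=\Id+O\{\dist(a,x_\star)\}.
\]
By Proposition~\ref{prop:stab} and \eqref{eq:gainfacts}, $I_a\to\Id$ in probability and $\sum_{k>b}\norm{\Delta_k}^2=o_p(\sqrt n)$. Constants cancel from $C_j$, and the integrated outer product is continuous on $L^2$. After transport,
\[
 \{\sqrt N(\bar v-\Log_ax_\star),\ \widehat V_n\}\rightsquigarrow\{\Omega^{1/2}W(1),\ \Omega^{1/2}Q_d\Omega^{1/2}\}.
\]
Inverting the chart expansion gives the limit of $\widehat x_n$. The matrix $Q_d$ is almost surely positive definite \cite[Lemma~C.10]{CHL}, so $T_n(x_\star)\rightsquigarrow\cT_d$. This law is continuous because $Q_d$ is independent of $W(1)$. Finally, $\Log_a$ is uniformly bi-Lipschitz on $K_1$, so $\diam\cC_n\le C(\norm{\widehat V_n}/N)^{1/2}$ whenever $\widehat V_n$ is invertible. The sequence of models was arbitrary, which proves \eqref{eq:exact} and \eqref{eq:rootn}.\qed

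\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Part (a).} For $\norm u\le A$, put $z=\Exp_{x_0}(u/\sqrt n)$. Apply Lemma~\ref{lem:cont} with $F=F_{x_0}$, $F'=F_z$, and $a=C(1+A)$. The transported gradient of $F_z$ about $z$ is the identity map, which is odd. By \eqref{eq:J} and $\grad J(z)=0$, the symmetric difference for $F^t$ is at most $Cat\norm v/\theta$.

Fix $\theta$. Since $\omega(0+)>0$ and the Hessian bounds for $F_{x_0}$ are strict, there is $\tau>0$ such that $F^t$ gives a smooth model in $\cP(\omega)$ with minimizer $z$, for all $0\le t\le\tau$, $\norm u\le A$, and large $n$. The integral in Lemma~\ref{lem:cont} therefore tends to zero uniformly in $u$.

A given query point belongs to $\mathcal B_z$ only for $u$ in a set of volume $C\theta^d$. By Fubini's theorem,
\begin{equation}\label{eq:occ}
 \int_{\norm u\le A}\nu_F(\mathcal B_z)\,du\le C\theta^d.
\end{equation}
The Cauchy--Schwarz inequality bounds the upper limit in \eqref{eq:nopower} by $C_A(\eps+\theta^{d/2})$. Let $\eps$ and $\theta$ tend to zero.

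If $\sqrt n\diam\cC_n\le A_0$, the covered values of $u$ occupy at most a fraction $C(A_0/A)^d$ of the ball $\norm u\le A$. Thus \eqref{eq:nopower} implies
\[
 1-\alpha\le\liminf_n\Pp_F(\sqrt n\diam\cC_n>A_0)+C(A_0/A)^d.
\]
Let $A\to\infty$.

\medskip\noindent\emph{Part (b).} Suppose such a procedure exists. Put $\eps_0=\min\{1-\mu,L-1,\omega(0+)/2\}>0$. Let $\cS$ be the set of functions $g$ on $\R^d$ with Lipschitz gradient, $g(0)=0$, $\nabla g(0)=0$, and $\norm{\nabla^2g-\Id}\le\eps_0$ almost everywhere. It is a compact metric space under locally uniform convergence of gradients. Let $\Theta$ and $\Theta'$ be the balls of radii $R/2$ and $R/4$ about $x_0$. Each translate $g_z=g(\cdot-z)$ with $z\in\Theta$ gives a model in $\cP(\omega)$.

Functions equal to $\norm x^2/2$ near zero are dense in $\cS$. To see this, write $g=\norm x^2/2+p$. Let $\chi_j(x)=\chi(j^{-1}\log\norm x)$, where $\chi$ increases smoothly from zero on $(-\infty,-2]$ to one on $[-1,\infty)$. Since $|p|\le\eps_0\norm x^2/2$ and $\norm{\nabla p}\le\eps_0\norm x$, we have $\norm{\nabla^2(\chi_jp)}\le\eps_0(1+C/j)$. The functions $\norm x^2/2+\chi_jp/(1+C/j)$ belong to $\cS$ and converge to $g$.

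Using averages with respect to Lebesgue measure, define
\[
 e_n(g)=\operatorname*{avg}_{z\in\Theta}|\Pp_{g_z}(z\in\cC_n)-(1-\alpha)|,\qquad
 d_{n,A}(g)=\operatorname*{avg}_{y\in\Theta'}\Pp_{g_y}(\sqrt n\diam\cC_n>A).
\]
For fixed $n$, both are continuous in $g$ by Pinsker's inequality. By hypothesis and dominated convergence, for every $g$ we have $e_n(g)\to0$ as $n\to\infty$ and $\sup_nd_{n,A}(g)\to0$ as $A\to\infty$. Baire's theorem gives $A_0$ and a nonempty open $\mathcal O\subset\cS$ on which $\sup_nd_{n,A_0}\le(1-\alpha)/4$. Choose $A$ with $(A_0/A)^d\le(1-\alpha)/4$. For $g\in\mathcal O$ and all $n$,
\begin{equation}\label{eq:power}
 \operatorname*{avg}_{y\in\Theta'}\ \operatorname*{avg}_{\norm u\le A}\Pp_{g_y}(y+u/\sqrt n\in\cC_n)\le(1-\alpha)/2.
\end{equation}

We apply Lemma~\ref{lem:cont} with $F=g_y$, $F'=g_z$, $z=y+u/\sqrt n$, and $a=2+2A$. All constants are chosen before $g$. Take $\eps=(1-\alpha)/8$. By \eqref{eq:occ}, choose $\theta$ so that the last term in the lemma has average over $u$ at most $\eps$. By \eqref{eq:J}, choose $\tau\le1$ so that $\tau\norm{\nabla^2J}\le\eps_0$. This determines $C'$. A second application of Baire's theorem gives a nonempty open $\mathcal O'\subset\mathcal O$ and $n_0$ such that $e_n\le2^{-d}\eps/C'$ on $\mathcal O'$ for all $n\ge n_0$. Pick $g\in\mathcal O'$ equal to $\norm x^2/2$ near zero.

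Formula \eqref{eq:family} now defines $F^t$ on all of $\R^d$. For $0\le t\le\tau$ and large $n$, the recentered function $F^t(z+\cdot)$ belongs to $\cS$. Indeed, outside $\mathcal B_z$ its Hessian is a convex combination of those of $F$ and $F'$, and inside $\mathcal B_z$ it is $\Id+t\nabla^2J$. The recentered function does not depend on $y$, and its gradient is uniformly within $Ca/\sqrt n$ of $\nabla g$. It therefore lies in $\mathcal O'$ for large $n$, uniformly in $u$ and $t$.

For large $n$, the points $z$ range over a translate of $\Theta'$ inside $\Theta$, whose volume is a fraction $2^{-d}$ of that of $\Theta$. Averaging the lemma over $y$ and $u$ shows that the left side of \eqref{eq:power} is at least $1-\alpha-3\eps=5(1-\alpha)/8$. This is a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:circle}}
Put $\Delta_k=\theta_k-\theta_\star$. The score is bounded, $f'\ge0.04$ on the projection interval, and projection is nonexpansive. Thus \eqref{eq:drift} holds uniformly over frequency laws. As before, $\E\Delta_k^2\le C\eta_k$ and $\max_{b\le k\le n}|\Delta_k|=o_p(1)$. With probability tending to one, projection is inactive after time $b$. By \eqref{eq:circle}, on that event,
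\[
 0.42\,\Delta_k=(\Delta_k-\Delta_{k+1})/\eta_{k+1}-\xi_{k+1}+O(\Delta_k^2+1/\ell).
\]
The errors sum to $o_p(\sqrt n)$. Summation by parts leaves boundary terms with second moment $O(1/\eta_n)=o(n)$, and a sum bounded in $L^1$ by $C\sum_k(k\sqrt{\eta_k})^{-1}=o(\sqrt n)$. It remains to identify the conditional variances of the bounded martingale differences $\xi_{k+1}$.

We show that the path rarely comes within $h=n^{-1/2}$ of $\theta_\star$. Let $p(v)=(v^2+h^2)^{1/2}$. This function is convex and $1$-Lipschitz, and $p''\ge c/h$ on $[-2h,2h]$. Fix $\eps>0$. For $k\ge\eps n$ and large $n$, steps are shorter than $h$. Projection acts only when $|\Delta_k|\ge1/2$, and changes $p$ by at most $\eta_{k+1}$. Since $\E G^2\ge0.4$,
\[
 \E\{p(\Delta_{k+1})-p(\Delta_k)\mid\F_k\}\ge c\,\eta_{k+1}^2h^{-1}\mathbf 1\{|\Delta_k|\le h\}-C\eta_{k+1}|\Delta_k|.
\]
Sum over $\eps n\le k<n$ and use $\E|\Delta_k|\le C\sqrt{\eta_k}$. This gives
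\[
 n^{-1}\sum_{\eps n\le k<n}\Pp(|\Delta_k|\le h)\le C_\eps\,h/\sqrt{\eta_n}\to0.
\]

For $|v|>h$,
\[
 |\E\cos(2M'v)|\le|\E\cos(2\ell vY)|+2|v|+2(\ell/\bar\ell)^{3/2}.
\]
The first term vanishes uniformly by the Riemann--Lebesgue lemma, because $\ell h\to\infty$. By \eqref{eq:circle}, $N^{-1}\sum_{k=b}^{n-1}|\E(\xi_{k+1}^2\mid\F_k)-0.43|\to0$ in probability. The martingale functional central limit theorem gives the endpoint and $L^2$ limit $(\sqrt{0.43}/0.42)W$ for the normalized partial sums. Both stated limits follow as in Theorem~\ref{thm:sn}. With $z_{0.975}$ the standard normal quantile, the Wald coverage tends to
\[
 \Pp\Big\{|\cN(0,1)|\le z_{0.975}\,\frac{\sqrt{0.4}/0.6}{\sqrt{0.43}/0.42}\Big\}=0.814\ldots.
\]
The delta method gives the statement for $\sin\theta_\star$.\qed

\end{document}
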